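\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\title{Scheduling Coflows Online in Identical Parallel Networks:\\ Asymptotically Tight Deterministic Bounds for the Makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data centers often connect their servers through several identical network cores, and a flow is usually pinned to one core as soon as it appears. This paper studies the resulting online version of flow-level coflow scheduling, with $m$ cores, $N$ input and $N$ output ports, $K$ coflows, and the makespan as the objective. The list scheduling algorithm of Chen and Chen is $(3-\frac{2}{m})$-competitive, and the best previous lower bound was $2$. We prove that, for sufficiently large $N$, every deterministic online algorithm has competitive ratio at least $3-O(\frac{\log m}{m})$, even for a single coflow. List scheduling is therefore asymptotically optimal among deterministic algorithms. We then show that, for a single coflow, this barrier requires exponentially many ports. For every $\varepsilon>0$ there are a $\gamma>0$ and a deterministic online algorithm that is $(2+\varepsilon)$-competitive under two conditions: $\ln(2KN)\le\gamma m$, and either $K\le\gamma m$ or no pair of ports exchanges more than a $\gamma$ fraction of the load of the busiest port. Neither condition can be omitted. Consequently, for a single coflow with $N\ge m+2$ and $m\to\infty$, the optimal deterministic ratio tends to $2$ if $\ln N=o(m)$ and to $3$ if $\ln N=\omega(m)$. For randomized algorithms with $m\ge11$ and unbounded $N$, we raise the lower bound from $2$ to $\frac52$.
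\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel job alternates between computing and exchanging data, and it cannot proceed until the last transfer of an exchange has ended. The coflow abstraction of Chowdhury and Stoica~\cite{coflow} records this by treating all flows of one exchange as a unit. When the servers are connected through several switches that work in parallel, called network cores, a scheduler must also decide which core carries each flow.

Chen and Chen~\cite{CC} studied this decision for $m$ identical cores and the makespan objective. In their flow-level problem, different flows of a coflow may use different cores, but no flow may be split. Their first algorithm, flow-list-scheduling (FLS), reads the flows in an arbitrary order. It gives each flow to a core on which the sum of the loads of its two ports is smallest, and it has ratio $3-\frac2m$. Better ratios are known~\cite{MT,Ferreira}, but those algorithms need the whole input in advance. FLS does not: it is an \emph{online} algorithm, and so it applies when a flow must be routed before the later flows are known.

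It is natural to ask whether an online algorithm can do substantially better. Ferreira \textit{et al.}~\cite{Ferreira} proved a lower bound of $2$, which left the range between $2$ and $3$ open. Classical scheduling suggests that FLS can be improved, because the ratio $2-\frac1m$ of Graham's list scheduling~\cite{Graham} can be beaten by a constant~\cite{Bartal,FW}. This paper shows that, for deterministic algorithms, the answer depends on the number of ports, and that both ends of the range are asymptotically attained.

\subsection{Our Contributions}
Let $\rho(m,N,K)$ be the infimum of the competitive ratios of deterministic online algorithms for $m$ cores, $N$ input and $N$ output ports, and at most $K$ coflows.

\begin{itemize}
\item \emph{FLS is asymptotically optimal.} For sufficiently large $N$ and every $K\ge1$,
\[
3-O\Big(\frac{\log m}{m}\Big)\le\rho(m,N,K)\le3-\frac2m .
\]
For fixed $\varepsilon\le\frac12$ and large $m$, already $2^{O(m\log(1/\varepsilon))}$ ports force the ratio $3-\varepsilon$ (Theorem~\ref{thm:three}).

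\item \emph{With subexponentially many ports and no dominant pair of ports, the ratio drops to $2$.} Let $L$ be the largest total demand of a port, $V$ the largest total demand between two ports, and $d_{\max}$ the largest flow size. If $\ln(2KN)\le\gamma m$, where $\gamma>0$ depends only on $\varepsilon$, a deterministic online algorithm has makespan at most
\[
\Big(1+\frac\varepsilon2\Big)\Big(\frac Lm+\max\Big\{d_{\max},\frac{V}{\gamma m}\Big\}\Big).
\]
It is $(2+\varepsilon)$-competitive if, in addition, $K\le\gamma m$ or $V\le\gamma L$ (Theorem~\ref{thm:two}). It needs no advance knowledge of the flow sizes or of the optimum.

\item \emph{The transition occurs at $\ln N=\Theta(m)$.} Let $m\to\infty$ with $K=o(m)$ and $N\ge m+2$. Then $\rho(m,N,K)$ tends to $2$ if $\ln N=o(m)$ and to $3$ if $\ln N=\omega(m)$ (Corollary~\ref{cor:main}).
\end{itemize}

Two further bounds complement these results. Without a condition on pairs of ports, the deterministic ratio does not tend to $2$, even for $N=3$ (Theorem~\ref{thm:pairs}). Randomized algorithms cannot beat $\frac52$ when $m\ge11$ and $N$ is unbounded (Theorem~\ref{thm:random}). We do not claim that these two bounds are tight.

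\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} proves the lower bounds for networks with many ports. Section~\ref{sec:alg} presents and analyzes the online algorithm, and Section~\ref{sec:tight} examines its tightness. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Huang \textit{et al.}~\cite{Weaver} gave an $O(m)$-approximation for assigning the flows of a coflow to heterogeneous cores, and Chen~\cite{Chen26} recently obtained a constant factor. For identical cores, the flow-level problem is equivalent to minimum congestion routing of unsplittable flows in a three-stage Clos network. In that setting, the algorithm of Melen and Turner~\cite{MT} is an offline $2$-approximation. Ferreira \textit{et al.}~\cite{Ferreira} improved the offline ratio to $\frac95$ and showed that beating $\frac32$ is $\mathcal{NP}$-hard. They also proved the online lower bound of $2$, including for randomized algorithms, and observed that a greedy algorithm is $3$-competitive.

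When all flows have the same size, the problem is a form of online edge coloring. Bar-Noy \textit{et al.}~\cite{BMN} showed that the greedy bound of $2\Delta-1$ colors is optimal when the maximum degree $\Delta$ is at most logarithmic in the number of vertices. Blikstad \textit{et al.}~\cite{BSVW24,BSVW25} showed that $(1+o(1))\Delta$ colors suffice for simple graphs of known superlogarithmic degree, first with randomization and then without it. Our transition is a weighted counterpart of theirs, but neither side follows directly from the unweighted results. On flows of equal size FLS is $2$-competitive, so our lower bound needs several sizes. Coloring each size class separately adds up to one flow per class to a load, which is too much for our upper bound.

We use several known ideas. Our adversary pairs many ports and keeps those on which the algorithm behaved alike, in the spirit of lower bounds for edge coloring, assignment and edge orientation~\cite{BMN,ANR,Ajtai}. Our algorithm rescales the probabilities of the remaining choices so that they form martingales. This idea is due to Blikstad \textit{et al.}~\cite{BSVW24,BSVW25}. The randomness is removed by a pessimistic estimator~\cite{Raghavan}. Gajjala and Khan~\cite{GK} bundle parallel edges and couple the choices of two endpoints by a product rule. They do so offline, in order to minimize the number of colors in a weighted edge coloring. Our additions are the doubling sequence of Section~\ref{sec:lower} and the way in which Section~\ref{sec:alg} lets every port run Graham's algorithm on its own partition of the cores.

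\section{Notation and Preliminaries}\label{sec:prelim}
We use the network model of~\cite{CC}. There is a set $\mathcal M=\{1,\dots,m\}$ of $m\ge2$ cores. Each is an $N\times N$ non-blocking switch whose ports have unit capacity. A flow $(i,j,k)$ of coflow $k$ goes from input port $i$ to output port $j$ and has a positive integer size $d_{i,j,k}$. Hence at most $K$ flows join any two ports, and a single coflow is a weighted simple bipartite graph.

Every flow is assigned to one core. The \emph{load} of a port on a core is the total size of the flows of that port assigned to that core. With preemption, a core can finish in time equal to its largest load~\cite{GS}, and it cannot finish earlier. We therefore define the makespan $T$ as the largest load, and we write $T^*$ for its optimal value. In the notation of Table~\ref{tab:notation},
\begin{equation}\label{eq:lb}
T^*\ge\max\{L/m,\ d_{\max}\}.
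\end{equation}

An online algorithm knows $m$, $N$ and $K$. It receives the flows one at a time and assigns each irrevocably before it sees the next. It is \emph{$\rho$-competitive} if $T\le\rho T^*$ on every input. For a randomized algorithm, $T$ is replaced by its expectation and the input is fixed in advance.

\begin{table}[h]
\caption{Notation.}\label{tab:notation}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$m,\ N,\ K$&Numbers of cores, of ports on each side, and of coflows.\\\hline
$d_{\max}$&Largest size of a flow.\\\hline
$L$&Largest total size of the flows of one port.\\\hline
$V_{i,j},\ V$&$V_{i,j}=\sum_k d_{i,j,k}$ and $V=\max_{i,j}V_{i,j}$.\\\hline
$T,\ T^*$&Makespan of the algorithm and optimal makespan.\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:forest}
Suppose that the flows form a forest on the ports, and that the flows of each port can be packed into $m$ bins of capacity $p$. Then $T^*\le p$.
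\end{lemma}
\begin{proof}
Root each tree and visit its ports from the root downward. When a port is visited, at most one of its flows already has a core. Label its bins with the $m$ cores so that this flow keeps its core, and assign its other flows according to their bins.
\end{proof}

\section{Lower Bounds for Online Flow-level Scheduling}\label{sec:lower}
Fix an integer $z\ge0$, and let
\begin{equation}\label{eq:z}
P=2^{z+1}+1,\qquad \rho_z=3-\frac1P,\qquad m\ge2(z+4)P .
\end{equation}
The adversary confines all flows of one input port to about half of the cores. It doubles the flow size repeatedly, which forces most of these cores to rise together. The small flows left by the early phases then let the optimum make room for a few more large flows than the algorithm can hold.

\subsection{Adversary}
Split $\mathcal M$ into a set $\mathcal A$ of $\lfloor m/2\rfloor+1$ cores and its complement $\mathcal B$. Then $2|\mathcal B|\le m-1$. The \emph{target sequence} has phases $s=0,\dots,z+1$. Phase $s$ consists of $n_s$ flows of size $p_s$, where
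\[
(n_s,p_s)=
\begin{cases}
(m,\ 1)&s=0,\\
(\lfloor m/2\rfloor,\ 2^s)&1\le s\le z,\\
(\lfloor m/2\rfloor+z+4,\ P)&s=z+1.
\end{cases}
\]
By \eqref{eq:z}, $n_s\le m$ for all $s$.

Algorithm~\ref{alg:adv} keeps two equally large pools, whose members are called \emph{live}. Every input port in the pool $X$ has received the same prefix of the target sequence, entirely on cores of $\mathcal A$. Every output port in the pool $Y$ has received the same number of flows of the current size, entirely on cores of $\mathcal B$. One iteration of the inner loop is a \emph{round}.

\begin{algorithm}[h]
\caption{confinement-adversary}\label{alg:adv}
\begin{algorithmic}[1]
\State let $X$ be a set of $4^{2(z+2)m}$ input ports
\For{$s=0,\dots,z+1$}
 \State let $Y$ be a set of $|X|$ new output ports
 \While{the ports in $X$ have fewer than $n_s$ flows of size $p_s$}
  \State let $n=|X|/4$, and match $2n$ ports of $X$ with $2n$ ports of $Y$
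  \State present one flow of size $p_s$ for each matched pair
  \State \textbf{stop} if some load is at least $\rho_zp_s$
  \If{at least $n$ of these flows were assigned to $\mathcal A$}
   \State $X\gets$ the input ports of $n$ such flows; \ $Y\gets n$ unmatched ports of $Y$
  \Else
   \State $Y\gets$ the output ports of $n$ of these flows on $\mathcal B$; \ $X\gets n$ unmatched ports of $X$
  \EndIf
 \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
The first two lemmas concern the target sequence alone.

\begin{lemma}\label{lem:pack}
For every $s$, phases $0,\dots,s$ of the target sequence can be packed into $m$ bins of capacity $p_s$.
\end{lemma}
\begin{proof}
This is clear for $s=0$. For $1\le s\le z$, merge the $m$ bins of capacity $2^{s-1}$ into $\lceil m/2\rceil$ bins of capacity $2^s$, and give each new flow its own bin. In particular, phases $0,\dots,z$ have total size at most $m2^z$.

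For $s=z+1$, give each flow of size $P$ its own bin. This leaves $t\ge m/2-z-4$ bins, and \eqref{eq:z} gives
\[
tP\ge m2^z+\frac m2-(z+4)P\ge m2^z .
\]
Put one flow of size $1$ into each of these $t$ bins. Each then has room $2^{z+1}$, and the remaining flows have total size at most $m2^z-t\le t2^{z+1}$. Their sizes are powers of two that divide $2^{z+1}$. If they are packed in non-increasing order, every bin is filled exactly before the next one is used. Hence they fit.
\end{proof}

\begin{lemma}\label{lem:overload}
If the whole target sequence of a port is assigned to $\mathcal A$, then at the end of some phase $s$ this port has load at least $\rho_zp_s$ on some core.
\end{lemma}
\begin{proof}
Suppose not. Then no core receives three flows in one phase. For $s\le z$, call a core of $\mathcal A$ \emph{low} after phase $s$ if its load is below $2^{s+1}$, and let $b_s$ be the number of such cores. Phase $0$ gives $m\le2|\mathcal A|-b_0$, so $b_0\le2$.

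Consider a phase $s\ge1$. A core that is not low after phase $s-1$ has load at least $2^s$. It receives at most one flow, because $2^s+2p_s\ge\rho_zp_s$; for $s=z+1$ both sides equal $3P-1$. A low core receives at most two flows. So phase $s$ has only $|\mathcal A|+b_{s-1}$ places for its flows.

If $s\le z$, a core whose places are all filled ends with load at least $2^{s+1}$. Every core that is low after phase $s$ therefore has an unfilled place, and
\[
b_s\le|\mathcal A|+b_{s-1}-n_s=b_{s-1}+1 .
\]
Thus $b_z\le z+2$. The last phase has at most $\lfloor m/2\rfloor+z+3<n_{z+1}$ places, a contradiction.
\end{proof}

\begin{lemma}\label{lem:adv}
Algorithm~\ref{alg:adv} is well defined, uses at most $2^{4(z+2)m+1}$ ports on each side, and presents a forest. Throughout phase $s$, the input presented so far has $T^*\le p_s$.
\end{lemma}
\begin{proof}
Until the adversary stops, a live output port has at most two flows on each core of $\mathcal B$ and none elsewhere. It thus has at most $m-1$ flows. Consequently, no output port ever has more than $m$ flows, and they all come from one phase.

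Each completed round raises by one the number of flows of the live input ports or that of the live output ports. A phase therefore has at most $n_s+(m-1)+1\le2m$ rounds, counting a round in which the adversary stops. Each round divides the pool size by four, so the pools never run out. The sets of new output ports shrink geometrically, which gives the bound on the number of ports.

The live ports always lie in distinct connected components. Indeed, the flows of a round join disjoint pairs of live ports, and at most one port of each pair stays live. Hence no cycle arises, and in particular no two flows are parallel. Every input port has received a prefix of the target sequence. Lemmas~\ref{lem:forest} and~\ref{lem:pack} now give $T^*\le p_s$.
\end{proof}

These lemmas yield the main lower bound.

\begin{theorem}\label{thm:three}
Let $z\ge0$ be an integer, $m\ge2(z+4)(2^{z+1}+1)$, and $N\ge2^{4(z+2)m+1}$. Every deterministic online algorithm has competitive ratio at least
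\[
3-\frac1{2^{z+1}+1},
\]
even for a single coflow. In particular, $\rho(m,N,K)\ge3-O(\frac{\log m}m)$ for all sufficiently large $N$.
\end{theorem}
\begin{proof}
If the adversary never stopped, a live input port at the end would contradict Lemma~\ref{lem:overload}. So it stops in some phase $s$, and then $T\ge\rho_zp_s\ge\rho_zT^*$ by Lemma~\ref{lem:adv}. A forest is a single coflow. The largest $z$ allowed by \eqref{eq:z} satisfies $2^z=\Omega(m/\log m)$.
\end{proof}

The phase in which this adversary stops depends on the algorithm, so the proof does not cover randomized algorithms. A variant with a fixed bound on the optimum does.

\begin{theorem}\label{thm:random}
Let $m\ge11$ and $\varepsilon>0$, and let $N$ be sufficiently large. For every randomized online algorithm there is a single coflow with flow sizes $1$ and $2$ for which $T^*\le2$ and $\mathbb E[T]\ge5-\varepsilon$.
\end{theorem}
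\begin{proof}
First consider a deterministic algorithm. We play rounds as in Algorithm~\ref{alg:adv}, but stop when a load reaches $5$. In each round we keep only ports whose new flows received the same, most frequent, core. The pools then shrink by a factor of $2m$ per round, and all live input ports have identical loads.

Each of the first $\lceil m/2\rceil$ phases gives the live input ports one flow of size $1$. In such a phase, $\mathcal B$ is the set of cores that these ports have already used and $\mathcal A$ is its complement. A live output port has at most $4|\mathcal B|\le2m-2$ flows. So the phase has at most $2m$ rounds, and no output port gets more than $2m$ flows. After these phases, the live input ports have load $1$ on $\lceil m/2\rceil$ cores.

For the last phase, extend these cores to a set $\mathcal A$ of $\lfloor m/2\rfloor+1$ cores, and ask for $\lfloor m/2\rfloor+3$ flows of size $2$. As in Lemma~\ref{lem:adv}, no output port gets more than $m$ of them. At most one core of $\mathcal A$ is empty, so a live input port can take only $\lfloor m/2\rfloor+2$ of them while its loads stay below $5$. Hence the adversary stops. An input port needs at most $\lceil m/4\rceil+\lfloor m/2\rfloor+3\le m$ bins of capacity $2$, so $T^*\le2$ by Lemma~\ref{lem:forest}.

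This adversary can produce only a finite set $\Omega$ of inputs. Present $t$ independent, uniformly random members of $\Omega$ one after another, on disjoint ports. Whatever happened earlier, a deterministic algorithm reaches load $5$ on the next one with probability at least $1/|\Omega|$. Thus $\mathbb E[T]\ge5-\varepsilon$ for large $t$. Averaging over the coins of a randomized algorithm gives a fixed input with the same bound.
\end{proof}

\section{Online Algorithm for Flow-level Scheduling}\label{sec:alg}
A single port could attain load $L/m+d_{\max}$ by Graham's rule, that is, by always using its least loaded core. The difficulty is that the two ports of a flow may have no lightly loaded core in common. Our algorithm, block-list-scheduling (BLS), lets every port divide the cores into blocks in its own way and apply Graham's rule to whole blocks. It keeps the cores available at different ports nearly uncorrelated, so that the choices of two ports can almost always be reconciled.

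\subsection{Algorithm}
Fix $\varepsilon\in(0,1]$ and set
\[
\delta=1/\lceil30/\varepsilon\rceil,\qquad q=\delta^{-2},\qquad U=\delta^{-3},\qquad \eta=\delta^{10}/20 .
\]
We set aside $\lceil\delta m\rceil$ \emph{reserve} cores. The other $M=m-\lceil\delta m\rceil$ cores form the set $\mathcal H$. Let
\[
D=\lfloor(1-3\delta)M/q\rfloor,\qquad \mu=\eta\delta^8M,\qquad \nu=\delta\mu/5 .
\]
We assume $\ln(2KN)\le\gamma m$, which implies $m\ge(\ln2)/\gamma$. If $\gamma>0$ is small enough in terms of $\varepsilon$, it follows that
\begin{equation}\label{eq:large}
\begin{gathered}
M\ge\delta^{-6},\qquad qD\ge(1-5\delta)m,\qquad \nu\ge\max\{\gamma m,1/\delta\},\\
4\ln(2KN)+2\ln m\le\frac{\eta^2M}{48U^4}.
\end{gathered}
\end{equation}
For $x,x'\in\mathbb R^{\mathcal H}$, write $\langle x,x'\rangle=\frac1M\sum_{h\in\mathcal H}x(h)x'(h)$. The all-ones vector is $\one$.

\paragraph{Packets.}
Flows between the same two ports are grouped into \emph{packets}. Suppose that a flow of size $d$ arrives and that the earlier flows between its ports have total size $V'$.
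\begin{itemize}
\item If $d>\delta V'/\nu$, the flow forms a \emph{private} packet of size $d$.
\item Otherwise it joins the latest \emph{shared} packet of these two ports, if that packet exists and has room. Failing that, it opens a shared packet of size $V'/\nu$.
\end{itemize}
A packet receives a core when it is opened, and all its flows use that core. From now on, loads count the full size of each packet, which can only overestimate them. The \emph{class} of a packet is its size rounded up to a power of $1+\delta$.

\paragraph{Blocks and batches.}
In a setup stage, every port partitions $\mathcal H$ into $q$ \emph{blocks}. A \emph{batch} belongs to one port and one of its blocks, and it holds up to $D$ packets of one class. We prepare $KN$ empty batches for every block of every port. This is enough, because a port has at most $KN$ flows.

The \emph{height} of a block is the sum of the classes of its nonempty batches. At each of its two ports, a new packet joins the nonempty batch of its class that has fewer than $D$ packets. If there is none, it starts an empty batch on a block of least height.

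\paragraph{Weights.}
A core is \emph{free} for a batch $a$ if it lies in the block of $a$ and carries no packet of $a$. The batch has a \emph{pressure} $y_a(h)$ on each core $h\in\mathcal H$, initially $0$, and a \emph{weight}
\[
Q_a(h)=\begin{cases}q/(1-y_a(h))&\text{if $h$ is free for $a$,}\\0&\text{otherwise.}\end{cases}
\]
During the setup, we let $Q_a(h)=1$ until the port of $a$ has put $h$ into a block.

\paragraph{Decisions.}
The algorithm makes two kinds of decisions. Each has a probability distribution on its outcomes, which serves only to guide a deterministic choice.

A \emph{setup decision} puts one core into one of the $q$ blocks of one port. Its distribution is uniform.

A \emph{packet decision} places a new packet whose batches are $a$ and $b$. Call $h\in\mathcal H$ \emph{usable} if $y_a(h)$ and $y_b(h)$ are both at most $1-2\delta$. The outcome ``core $h$'' has probability
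\[
\pi_h=\begin{cases}(1-2\eta)\,Q_a(h)Q_b(h)/M&\text{if $h$ is usable,}\\0&\text{otherwise,}\end{cases}
\]
and the outcome ``overflow'' has probability $\pi_0=1-\sum_{h\in\mathcal H}\pi_h$. Lemma~\ref{lem:inv} shows that $\pi_0\ge0$. Whatever the outcome, the packet counts as a member of $a$ and $b$, and for every usable $h$ we set
\begin{equation}\label{eq:update}
y_a(h)\gets y_a(h)+(1-2\eta)\frac{qQ_b(h)}M,\qquad
y_b(h)\gets y_b(h)+(1-2\eta)\frac{qQ_a(h)}M,
\end{equation}
using the weights from before the decision.

\paragraph{Potential.}
For a batch $a$ and $0\le t\le D$, the \emph{copy} $Q_a^t$ follows $Q_a$ through the setup and the first $t$ packets of $a$, and ignores later packets. Every value that $Q_a$ takes after the setup is thus kept as a copy. We also regard $\one$ as a copy, which belongs to a dummy batch at a dummy port. We monitor the following sums, each of which receives one term per decision.
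\begin{itemize}
\item[(S1)] There is one sum for every two copies at different ports. Its term is the change of their inner product, except that the term is $0$ for a packet that belongs to both of their batches.
\item[(S2)] There is one sum for every batch. For a packet of this batch, the term is $(1-\pi_0)/M$ if it overflows and $-\pi_0/M$ otherwise. All other terms are $0$.
\end{itemize}
With $\theta=\eta M/(24U^4)$, the potential is
\[
\Phi=\sum_{Z}\Big(\prod_{\xi}(1+\theta\xi)+\prod_{\xi}(1-\theta\xi)\Big),
\]
where $Z$ ranges over the monitored sums and $\xi$ ranges over the terms of $Z$ so far.

\begin{algorithm}[h]
\caption{block-list-scheduling}\label{alg:bls}
\begin{algorithmic}[1]
\For{each port and each core $h\in\mathcal H$}
 \State put $h$ into the block of this port that minimizes $\Phi$
\EndFor
\For{each arriving flow}
 \If{it joins an existing shared packet}
  \State assign it to the core of that packet
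 \Else
  \State open a packet and determine its batches $a$ and $b$
  \State among the outcomes of positive probability, choose one that minimizes the new $\Phi$
  \State if the outcome is a core $h\in\mathcal H$, assign the packet to $h$
  \State if it is overflow, assign the packet to a reserve core by the rule of FLS
  \State update the pressures by \eqref{eq:update}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

There are $2qKN^2$ batches. Since $q(D+1)\le m$, there are at most $3KN^2m$ copies. The number $W$ of monitored sums therefore satisfies $2W\le(4KN^2m)^2$, and \eqref{eq:large} gives
\begin{equation}\label{eq:W}
\ln(2W)\le\frac{\eta^2M}{48U^4}.
\end{equation}
For fixed $\varepsilon$, the number of arithmetic operations of Algorithm~\ref{alg:bls} is polynomial in $m$, $N$, $K$ and $\log d_{\max}$.

\subsection{Analysis}
We first show that packets waste little room and that few of them are parallel within a class.

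\begin{lemma}\label{lem:packets}
The packets between ports $i$ and $j$ have total size at most $(1+3\delta)V_{i,j}$. Each has size at most $\max\{d_{\max},V_{i,j}/\nu\}$, and at most $\mu$ of them have the same class.
\end{lemma}
\begin{proof}
The bound on a single packet is immediate. Let $C$ be the total size. The unused room in a shared packet other than the last is smaller than the flow that opened the next shared packet. It is thus at most $\delta$ times the size of that next packet. The last shared packet has size at most $V_{i,j}/\nu\le\delta V_{i,j}$. Hence $C\le V_{i,j}+\delta C+\delta V_{i,j}$, so $C\le(1+3\delta)V_{i,j}$.

Fix a class $w$. When the last private packet of this class is opened, $V'<\nu w/\delta$. Each earlier one contributes more than $w/2$ to $V'$, so there are at most $2\nu/\delta+1$ of them.

Shared packets have non-decreasing sizes, so those of class $w$ are consecutive. When the last of them is opened, $V'\le\nu w$, and each earlier one holds more than $w/(1+\delta)-\delta w\ge w/2$. So there are at most $2\nu+1$ of them. The two counts add up to at most $5\nu/\delta=\mu$.
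\end{proof}

\begin{lemma}\label{lem:step}
All weights stay in $[0,U]$. Consider a setup decision, or a packet decision with $\pi_0\ge0$. Under its distribution, the change of each vector $Q_a$ has mean zero. In every outcome, this change has $\ell_1$-norm at most $2U$.
\end{lemma}
\begin{proof}
A pressure grows only while it is at most $1-2\delta$. By induction, it then grows by at most $qU/M\le\delta$. So pressures never exceed $1-\delta$, and weights never exceed $q/\delta=U$.

A setup decision changes at most one entry of $Q_a$. That entry goes from $1$ to $q$ with probability $1/q$, and to $0$ otherwise.

A packet decision changes $Q_a(h)$ only if the packet belongs to $a$ and $h$ is both usable and free for $a$. Let $y$ and $y'$ be the old and new values of $y_a(h)$. The definition of $\pi_h$ and \eqref{eq:update} give $\pi_h=(y'-y)/(1-y)$. The new weight is $0$ with probability $\pi_h$, and it is $Q'=q/(1-y')$ otherwise. Its mean is
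\[
(1-\pi_h)Q'=\frac{1-y'}{1-y}\cdot\frac q{1-y'}=Q_a(h).
\]
At most one entry drops, by at most $U$. Every other entry that changes rises by $\pi_hQ'\le\pi_hU$, and these rises total at most $U$.
\end{proof}

The next lemma says that different ports stay nearly uncorrelated, even when they are compared at different times.

\begin{lemma}\label{lem:inv}
Every packet decision has $\pi_0\ge0$. At all times, every monitored sum $Z$ satisfies $|Z|\le\eta$, and any two copies $R,R'$ at different ports satisfy
\begin{equation}\label{eq:inv}
|\langle R,R'\rangle-1|\le2\eta .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the decisions and also maintain $\Phi\le2W$. Initially all copies equal $\one$ and $\Phi=2W$. If the claims hold before a packet decision, then $\sum_h\pi_h\le(1-2\eta)(1+2\eta)\le1$. So Lemma~\ref{lem:step} applies to the next decision.

A decision that is counted in a sum of type (S1) changes at most one of its two copies. By Lemma~\ref{lem:step}, the new term has mean zero and absolute value at most $2U^2/M$. The same holds for type (S2). Hence the mean of the new potential equals the old potential, and the chosen outcome does not increase $\Phi$.

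Each sum has at most $2M+2D\le3M$ nonzero terms, and $|\theta\xi|\le\frac12$ for each term. All products in $\Phi$ are therefore positive, and each is at most $2W$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, inequality \eqref{eq:W} gives
\[
|Z|\le\frac{\ln(2W)}\theta+3M\theta\Big(\frac{2U^2}M\Big)^2\le\frac\eta2+\frac\eta2 .
\]

Finally, $\langle R,R'\rangle-1$ differs from its monitored sum only through the packets that belong to both batches. There are at most $\mu$ of these by Lemma~\ref{lem:packets}, and each changes the inner product by at most $4U^2/M$. Their total effect is at most $4U^2\mu/M=4\delta^2\eta\le\eta$. This proves \eqref{eq:inv}.
\end{proof}

\begin{lemma}\label{lem:overflow}
At most $\delta^2M/q$ packets of any batch overflow.
\end{lemma}
\begin{proof}
Fix a batch $a$ and a moment at which $t\le D$ of its packets have been placed. Let $R_s$ be the weight vector of the other batch of its $s$-th packet, just before that packet was placed. Each $R_s$ is a copy. Put
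\[
E=\frac qM\sum_{s=1}^t(R_s-\one).
\]
By \eqref{eq:update}, $y_a(h)\le qt/M+E(h)\le1-3\delta+E(h)$. So $y_a(h)>1-2\delta$ implies $E(h)>\delta$.

If $R_s$ and $R_{s'}$ belong to different ports, three applications of \eqref{eq:inv} give $\langle R_s-\one,R_{s'}-\one\rangle\le6\eta$. Otherwise this inner product is at most $U^2$. For each $s$, the second case occurs for at most $\mu$ indices $s'$, because all packets of $a$ have the same class. Since $qt\le M$,
\[
\langle E,E\rangle\le\frac{q^2}{M^2}\big(6\eta t^2+t\mu U^2\big)\le6\eta+\frac{q\mu U^2}M=7\eta .
\]
Hence at most $7\eta M/\delta^2$ cores have $y_a(h)>1-2\delta$.

This holds for every batch at every moment. In each packet decision, at most $14\eta M/\delta^2$ cores are therefore unusable. Using \eqref{eq:inv} again, we obtain
\[
\pi_0\le1-(1-2\eta)^2+\frac{14\eta U^2}{\delta^2}\le18\eta\delta^{-8}=0.9\,\delta^2 .
\]
The sum of type (S2) for $a$ is at most $\eta$. So at most $0.9\,\delta^2D+\eta M\le\delta^2M/q$ packets of $a$ overflow.
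\end{proof}

\begin{lemma}\label{lem:load}
Let $L'$ be the largest total size of the packets of one port, and let $d'$ be the largest size of a packet. Then $T\le(1+8\delta)(L'/m+d')$.
\end{lemma}
\begin{proof}
Fix a port, and let $S$ be the sum of the classes of its nonempty batches. The full batches contribute at most $(1+\delta)L'/D$. Each class has at most one other nonempty batch, and the largest class is at most $(1+\delta)d'$. These batches contribute at most the geometric sum $(1+\delta)^2d'/\delta$. By \eqref{eq:large} and $\delta\le\frac1{30}$,
\begin{equation}\label{eq:S}
\frac Sq\le\frac{1+\delta}{1-5\delta}\cdot\frac{L'}m+\delta(1+\delta)^2d'\le(1+8\delta)\frac{L'}m+2\delta d' .
\end{equation}

A packet is assigned to $h\in\mathcal H$ only if $\pi_h>0$, and then $h$ is free for both of its batches. So the load of the port on $h$ is at most the height of the block that contains $h$. When the last batch on this block was started, the block had least height, which was at most $S/q$. The load is thus at most $S/q+(1+\delta)d'$, and \eqref{eq:S} gives the claim for the cores in $\mathcal H$.

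By Lemma~\ref{lem:overflow} and \eqref{eq:S}, the overflowing packets of any port have total size at most
\[
\delta^2MS/q\le2\delta^2m\,(L'/m+d').
\]
There are at least $\delta m$ reserve cores. FLS therefore chooses one on which the loads of the two ports sum to at most $4\delta(L'/m+d')$, and the new packet adds at most $d'$ to each load.
\end{proof}

Lemma~\ref{lem:packets} and \eqref{eq:large} give $L'\le(1+3\delta)L$ and $d'\le\max\{d_{\max},V/(\gamma m)\}$. Moreover, $(1+8\delta)(1+3\delta)\le1+\varepsilon/2$. Combining Lemma~\ref{lem:load} with \eqref{eq:lb} and $V\le Kd_{\max}$, we obtain the following theorem.

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1]$ there is a $\gamma>0$ such that, whenever $\ln(2KN)\le\gamma m$, the deterministic online algorithm BLS satisfies
\[
T\le\Big(1+\frac\varepsilon2\Big)\Big(\frac Lm+\max\Big\{d_{\max},\frac V{\gamma m}\Big\}\Big).
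\]
In particular, $T\le(2+\varepsilon)T^*$ if in addition $K\le\gamma m$ or $V\le\gamma L$.
\end{theorem}

\section{Tightness of the Online Algorithm}\label{sec:tight}
The lower bound of $2$ in~\cite{Ferreira} uses parallel flows. For a single coflow, it follows from a standard pigeonhole argument for online edge coloring.

\begin{lemma}\label{lem:twolower}
If $N\ge m+2$, then $\rho(m,N,K)\ge2$ for every $K\ge1$.
\end{lemma}
\begin{proof}
All flows have size $1$. For $i=1,\dots,m+1$, join input port $i$ to the output ports $1,\dots,m+1$ other than $i$ and $i+1$, taken modulo $m+1$. If no load reaches $2$, each of these input ports has exactly one unused core, and two of them have the same one. Join both to output port $m+2$. Some load now reaches $2$. The graph is simple and bipartite with maximum degree $m$, so $T^*=1$ by K\H{o}nig's edge coloring theorem.
\end{proof}

Theorems~\ref{thm:three} and~\ref{thm:two}, Lemma~\ref{lem:twolower}, and the bound $3-\frac2m$ for FLS~\cite{CC} locate the transition.

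\begin{corollary}\label{cor:main}
Let $m\to\infty$, and let $N$ and $K\ge1$ depend on $m$.
\begin{itemize}
\item[(a)] If $\ln N=\omega(m)$, then $\rho(m,N,K)\to3$.
\item[(b)] If $N\ge m+2$, $\ln N=o(m)$ and $K=o(m)$, then $\rho(m,N,K)\to2$.
\end{itemize}
\end{corollary}

Part (a) shows that the condition on $N$ in Theorem~\ref{thm:two} cannot be omitted. The condition on pairs of ports cannot be omitted either. The last step of the next proof adapts the two continuations used by Ferreira \textit{et al.}~\cite{Ferreira}. We have not optimized the constant.

\begin{theorem}\label{thm:pairs}
If $m$ is a multiple of $128$, then $\rho(m,3,8m)\ge2+2^{-42}$.
\end{theorem}
\begin{proof}
Suppose that an algorithm has a smaller ratio, and let $n=63m/128$. The input has levels $s=0,\dots,7$. In level $s$, each port receives at most $2n$ flows, all of size $64^s$. During level $s$ we have $T^*\le64^s$. Indeed, by induction and merging, the earlier levels fit on $m/64$ cores. By K\H{o}nig's theorem, level $s$ fits on the other $2n$ cores. Since $2^{-42}=64^{-7}$, the algorithm puts at most two flows of a level on one core at one port. It puts at most one there if the load was already positive before that level.

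In each level $s\le6$, present $2n$ flows from input $i$ to output $i$, for $i=1,2,3$. Fix $i$, and let $e_s$ be the number of cores that this pair has not used after level $s$, with $e_{-1}=m$. Then
\[
2n\le(m-e_{s-1})+2(e_{s-1}-e_s),\qquad\text{so}\qquad e_s\le\tfrac12\big(e_{s-1}+m/64\big).
\]
Thus $e_6\le3m/128$. Call a core \emph{good} if all three pairs have used it. The number $\beta$ of other cores is at most $9m/128$.

Begin level $7$ with $n$ flows from input $i$ to output $i$, for $i=1,2$. Let $G_i$ be the set of good cores that they receive, so $|G_i|\ge n-2\beta$. The algorithm must be able to handle each of two continuations.

The first consists of $n$ flows from input $1$ to output $2$. At least $n-2\beta$ of them use distinct good cores outside $G_1\cup G_2$. The second consists of $n$ flows from input $3$ to each of the outputs $1$ and $2$. At least $2n-2\beta$ of them use distinct good cores outside $G_1\cap G_2$. Adding the two counts gives
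\[
3n-4\beta\le2(m-\beta)-|G_1|-|G_2|\le2m-2n+2\beta .
\]
Hence $315m/128=5n\le2m+6\beta\le310m/128$, a contradiction. No pair of ports has more than $15n\le8m$ flows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
When the number of ports is unrestricted, the optimal deterministic competitive ratio for flow-level makespan scheduling tends to $3$ as $m$ grows, and FLS attains it up to $O(\frac{\log m}m)$. For $o(m)$ coflows and $m+2\le N\le e^{o(m)}$, the optimal ratio tends to $2$, and BLS attains this limit. These results are asymptotic. The constant $\gamma$ in our analysis is very small, and we make no claim about the behavior of BLS on small networks.

Three questions remain open. The first is the optimal deterministic ratio with few ports and many flows per pair, whose limit superior lies between $2+2^{-42}$ and $3$. The second is the optimal randomized ratio with many ports, which lies between $\frac52$ and $3$ for $m\ge11$. The third is how the ratio for a single coflow moves from $2$ to $3$ as the quotient $(\ln N)/m$ ranges over the positive constants.

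\end{document}
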